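\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Rfb}{R_{\mathrm{fb}}}
\newcommand{\Rnf}{R_{\mathrm{nf}}}
\newcommand{\Rcar}{R_{\mathrm{car}}}

\begin{document}

\title{Joint Pushing and Caching without Feedback: A Sharp Bound on the Coding Gain for Exchangeable Request Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint Pushing and Caching (JPC) is known to gain considerably when the user's requests are fed back to the base station. This paper asks how much of that gain survives if the pushed stream is fixed in advance and only the receiver adapts. We consider a buffer of size $N$ and $L$ splittable content items, each requested at most once, with exchangeable (for instance, i.i.d.) request delays. An uncoded carousel that uses no request statistics is shown to come within $n(1-n/L)$ items of every feedback-free policy, coded or not, where $n=\min\{N,\lfloor L/2\rfloor\}$. For all $N$ and $L$, some exchangeable distribution attains this gap. The optimal throughput with instantaneous feedback is determined exactly. For i.i.d.\ delays that are uniform over $K$ timeslots, in the limit where $N$, $K$, and $L$ grow proportionally, feedback at most doubles the throughput, and the factor two is tight.
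\end{abstract}

\section{Introduction}

Proactive pushing uses idle spectrum to place content in a user's buffer ahead of demand. When each item is read only once, every request makes one item obsolete, and the buffer has to be refilled with items that are still wanted. Feedback tells the transmitter which items these are. However, it also ties the pushed stream to one user, whereas a fixed stream can be broadcast to any number of users.

Chen and Poor \cite{CP16,CP17} formulated Joint Pushing and Caching (JPC) with a buffer of $N$ out of $L$ items. For i.i.d.\ uniform request delays and a fast link, they found a throughput of about $N$ with statistical Request Delay Information (RDI), and about $N(1+\ln\frac LN)$ with causal feedback. Multicast JPC with and without feedback was studied in \cite{Multicast}, and network-coded multicast JPC in \cite{Coded}. Receivers that select what to keep from a given stream appear in \cite{Sharing} and, much earlier, in broadcast disks \cite{Disks}. In information theory, the coded caching schemes of \cite{MN,Online} obtain their gains from transmissions that depend on the requests. For one user and one placement phase, coding across independent items does not help \cite{WLG}. Blind index coding \cite{Blind} treats a sender who does not know the receivers' side information, which there is static and given. To our knowledge, no earlier converse covers a fixed coded stream and a finite buffer that is rewritten while the requests arrive.

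In this paper, we separate two things that change together in \cite{CP16}. The statistical policy there fixes both the pushes and the removals in advance, while the causal policy adapts both. Yet the receiver needs no feedback to know its own requests. What throughput is possible if only the pushes are fixed? Coding matters for this question. Every obsolete item has passed through the receiver, which can cancel it from later coded packets, and the buffer can be used for this purpose over and over. One might therefore expect a coding gain at every turnover of the buffer.

Our main result, Theorem~\ref{th:main}, is that these gains total less than one buffer load when the request delays are exchangeable. For $N\le L/2$, no feedback-free policy beats a simple carousel by more than $N(1-N/L)$ items, and this bound is attained. The proof averages a family of entropy inequalities over the position of a cut in the request sequence. We also find the exact optimum with instantaneous feedback, so that the value of feedback can be measured against all codes. Consider i.i.d.\ uniform delays over $K$ timeslots, with $4N\le K\le L$ growing proportionally. The optimal throughput is then $N\ln\frac KN+O(N)$ with feedback and $\frac N2\ln\frac KN+O(N)$ without it. For fixed $N$ and $L$, in contrast, the value of feedback vanishes as $K\to\infty$.

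\section{System Model}

We extend the $(N,K,p_{\mathbf X})$-pushing model of \cite{CP16} to allow splitting and coding. A Base Station (BS) holds independent items $W_1,\ldots,W_L$, each uniform on $\{0,1\}^B$. To avoid rounding, let $L!$ divide $B$. Item $W_i$ is requested at time $X_i\in[0,KT)$, or never if $X_i=\infty$. The delays are independent of the items. Unless stated otherwise, they are \emph{exchangeable}: their joint distribution is invariant under permutations.

The pushing link delivers a packet of $B$ bits at each of the times $T,2T,\ldots$. The buffer holds $NB$ bits, where $1\le N\le L$ is an integer, and is initially empty. At each request, a separate on-demand link delivers a string $U$, which may be any function of the items. The requested item must be recovered exactly from $U$ and the buffer. The throughput is the expected on-demand traffic saved,
\begin{equation}
R=\E\sum_{\text{requests}}\Big(1-\frac{|U|}{B}\Big).
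\end{equation}
For policies that cache whole items, $R$ is the expected number of hits, as in \cite{CP16}.

Events are handled one at a time. A packet precedes a request at the same instant, and ties between delays are broken uniformly at random. After each event, the receiver replaces its buffer by any function of the old buffer and the string just received. These functions, the on-demand encoders and decoders, and the lengths $|U|$ are selected by the request history, which is not charged to the buffer. Randomized policies are allowed.

\emph{Without feedback}, each packet is a function of the items alone. \emph{With feedback}, it may also depend on all requests preceding its arrival. This instantaneous feedback includes the end-of-slot feedback of \cite{CP16} as a special case. We denote the two optimal throughputs by $\Rnf$ and $\Rfb$.

Let $J$ be the number of requests, and let $\pi_1,\ldots,\pi_L$ list the items in order of increasing delay. An item is \emph{pending} until it is requested. Let $t_j$ be the number of packets that arrive before the $j$th request, with $t_0=0$, and put
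\begin{equation}
c_j=t_j-t_{j-1},\quad a_j=L-j+1,\quad b_j=1\wedge\frac N{a_j},
\end{equation}
where $\wedge$ denotes the minimum. Just before request $j$, there are $a_j$ pending items, and the buffer can hold a fraction $b_j$ of each. Note that $b_j$ is nondecreasing. We write $z^+=\max\{z,0\}$.

In all converse proofs we condition on the sorted delays and on the policy's random seed. The converses therefore hold even if the sorted delays are known in advance. Under this conditioning, $J$ and the $t_j$ are constants and $\pi$ is a uniform permutation. Entropies are computed for fixed $\pi$, in units of $B$ bits, and $\E_\pi$ averages over $\pi$. Let $Z_j$ be the buffer just before request $j$, let $U_j$ be the on-demand string for that request, and put $s_j=1-\E_\pi|U_j|/B$. The buffer $Z_j$ depends on $\pi$ only through $\pi_1,\ldots,\pi_{j-1}$.

\section{$(N,K,p_{\mathbf X})$-pushing with Feedback}

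We first determine the benchmark $\Rfb$.

\subsection{Optimal Policy}

The receiver stores the same fraction of every pending item and deletes an item once it is read. When $a$ items are pending, a packet carries up to $B/a$ missing bits of each, and the receiver keeps as many as fit. The fraction stored at request $j$ is
\begin{equation}\label{eq:y}
y_j=\Big(y_{j-1}+\frac{c_j}{a_j}\Big)\wedge b_j,\qquad y_0=0.
\end{equation}

\subsection{Throughput Analysis}

\begin{theorem}\label{th:fb}
For exchangeable delays, $\Rfb=\E\sum_{j=1}^Jy_j$.
\end{theorem}

\begin{IEEEproof}
Only the converse remains. Let $A_j=(W_{\pi_j},\ldots,W_{\pi_L})$ and $M_j=\E_\pi I(A_j;Z_j)$, so that $M_j\le a_jb_j$. Exact recovery gives $s_j\le\E_\pi I(W_{\pi_j};Z_j)$. The items are independent, and $\pi_j$ is uniform among the pending ones given the past. Hence
\begin{equation}\label{eq:single}
s_j\le M_j/a_j\le b_j.
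\end{equation}
Independence and exact recovery also give
\begin{align*}
1+I(A_{j+1};Z_j,U_j)&\le I(A_j;Z_j,U_j)\\
&\le I(A_j;Z_j)+|U_j|/B.
\end{align*}
Since $Z_{j+1}$ is computed from $Z_j$, $U_j$, and $c_{j+1}$ packets,
\begin{equation}\label{eq:M}
M_{j+1}\le M_j-s_j+c_{j+1}.
\end{equation}

Put $m_j=a_jy_j$ and $\Lambda_j=\sum_{i<j}(y_i-s_i)$. We show by induction that $\Lambda_j\ge(M_j-m_j)^+$. For $j=1$, this holds because $M_1\le c_1\wedge(a_1b_1)=m_1$. If it holds for $j$, then (\ref{eq:single}) gives $s_j-y_j\le(M_j-m_j)/a_j\le\Lambda_j$, so $\Lambda_{j+1}\ge0$. For $j<J$, Eq.~(\ref{eq:y}) reads
\[
m_{j+1}=(m_j-y_j+c_{j+1})\wedge(a_{j+1}b_{j+1}).
\]
If the first term is the minimum, (\ref{eq:M}) gives $M_{j+1}-m_{j+1}\le\Lambda_{j+1}$. Otherwise $M_{j+1}\le m_{j+1}$. This completes the induction, and $\Lambda_{J+1}\ge0$ is the desired bound.
\end{IEEEproof}

\section{Uncoded $(N,K,p_{\mathbf X})$-pushing without Feedback}

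A policy is \emph{uncoded} if its packets and buffer consist of bits of the items, selected regardless of their values, and $U$ consists of the missing bits of the requested item.

\subsection{Optimal Policy}

In the \emph{carousel}, each packet carries the next $B/L$ bits of every item in cyclic order. The receiver keeps the $xB$ most recently pushed bits of each pending item, starting with $x=0$. When a packet arrives between requests $j-1$ and $j$, it replaces $x$ by $(x+1/L)\wedge b_j$. Neither side uses any request statistics. The fraction stored at request $j$ is
\begin{equation}\label{eq:x}
x_j=\Big(x_{j-1}+\frac{c_j}{L}\Big)\wedge b_j,\qquad x_0=0,
\end{equation}
and the throughput is $\Rcar=\E\sum_{j=1}^Jx_j$. Eq.~(\ref{eq:x}) differs from Eq.~(\ref{eq:y}) only in the denominator.

\subsection{Throughput Analysis}

\begin{proposition}\label{pr:uncoded}
For exchangeable delays, the carousel is optimal among uncoded policies without feedback.
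\end{proposition}

\begin{IEEEproof}
Let $\mu_j$ be the expected stored fraction, averaged over the pending items, just before request $j$. Then $s_j=\mu_j\le b_j$. Removing a uniformly chosen pending item preserves the expected average. A bit pushed between requests $j-1$ and $j$ belongs to a pending item with probability $a_j/L$. Hence $\mu_j\le\mu_{j-1}+c_j/L$, with $\mu_0=0$, and $\mu_j\le x_j$ by induction.
\end{IEEEproof}

Splitting is inessential when $N$ is large. This follows from the standard device of leaving some slack in the buffer.

\begin{proposition}\label{pr:whole}
For exchangeable delays and $0<\delta<1$, some feedback-free policy that pushes and caches only whole items achieves at least $(1-\delta)(1-e^{-\delta^2N/2})\Rcar$.
\end{proposition}

\begin{IEEEproof}
The BS pushes the items in round-robin order. The receiver maintains a window consisting of the last $w$ pushed items, initially with $w=0$. When a packet arrives between requests $j-1$ and $j$, it replaces $w$ by $(w+1)\wedge\lceil(1-\delta)Lb_j\rceil$ and deletes the items outside the window. It then stores the new item if that item is pending and there is room. Items are deleted once read.

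Condition on the sorted delays, which determine the windows. By induction, the window at request $j$ has size $w_j\ge(1-\delta)Lx_j$. It contains $\pi_j$ with probability $w_j/L$. Condition further on $\pi_j=i$ for an item $i$ in this window. Since $w$ grows by at most one per packet, $i$ has stayed in the window since its last push. It is thus a hit unless, at that push, at least $N$ other items in the window were pending.

If $a$ items were pending at that push and the window had size $w$, the number of these other items is hypergeometric, with mean at most $(w-1)a/L\le(1-\delta)N$. Its moment generating function is at most that of the corresponding binomial variable \cite[Thm.~4]{Hoeffding}. By the Chernoff bound, it reaches $N$ with probability at most $((1-\delta)e^\delta)^N\le e^{-\delta^2N/2}$.
\end{IEEEproof}

A fast link also makes splitting unnecessary. Suppose the BS pushes whole items in round-robin order, and the receiver deletes read items and stores any pending item for which it has room. If $c_j\ge L$, request $j$ is a hit with probability $b_j$, which matches (\ref{eq:single}). For i.i.d.\ uniform delays, fixed $N$ and $L$, and $K\to\infty$, the probability that all $c_j\ge L$ tends to one. This policy and $\Rfb$ therefore have the same limiting throughput,
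\begin{equation}\label{eq:ceiling}
\sum_{j=1}^Lb_j=N\Big(1+\sum_{a=N+1}^L\frac1a\Big).
\end{equation}
This is the quantity that \cite{CP16} approximates by $N(1+\ln\frac LN)$. In that limit, adaptation at the receiver accounts for the whole gain over statistical RDI.

\section{Coded $(N,K,p_{\mathbf X})$-pushing without Feedback}

In this section, we allow arbitrary codes. Put
\begin{equation}
n=N\wedge\lfloor L/2\rfloor,\qquad \Delta=n\Big(1-\frac nL\Big).
\end{equation}

\subsection{An Extremal Policy}\label{sec:example}

Let a uniformly random set of $L-n$ items be requested in $[0,T)$, and the other $n$ in $[nT,(n+1)T)$. These delays are exchangeable, and (\ref{eq:x}) gives $\Rcar=n^2/L$.

The following policy combines erasure coding against side information \cite{BK} with the storage of partial syndromes \cite{Wolf}. View the items as elements of $\mathrm{GF}(2^B)$, and choose distinct $\alpha_1,\ldots,\alpha_L$ in this field. The BS pushes $\sum_i\alpha_i^kW_i$ for $k=0,\ldots,n-1$, where $0^0=1$. The receiver keeps $n$ registers, initially zero. When it reads $W_i$ in $[0,T)$, it subtracts $\alpha_i^kW_i$ from register $k$, for every $k$. It then adds packet $k$ to register $k$. The registers now form an invertible Vandermonde system in the $n$ pending items. The throughput is thus $n=\Rcar+\Delta$.

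The same gap arises asymptotically with i.i.d.\ delays. Let each delay lie in $[nT,(n+1)T)$ with probability $(n-n^{2/3})/L$, and otherwise in $[0,T)$. By Chebyshev's inequality, the number of late items lies in $[n-2n^{2/3},n]$ with probability at least $1-n^{-1/3}$. In that case all of them are decoded. Since $\Rcar\le n^2/L$ and $\Delta\ge n/2$, the gain is at least $(1-o(1))\Delta$ as $n\to\infty$.

\subsection{Throughput Analysis}

The policy above fills the buffer only once. Nevertheless, no code gains more under any exchangeable distribution.

\begin{theorem}\label{th:main}
For all $N$, $K$, and $L$, and all exchangeable delays,
\begin{equation}\label{eq:main}
\Rcar\le\Rnf\le\Rcar+\Delta .
\end{equation}
Whenever $K>n$, some exchangeable distribution attains the upper bound.
\end{theorem}

Only the upper bound remains to be proved, and it needs two lemmas. We write $V_r^p=(V_r,\ldots,V_p)$, which is empty if $p<r$.

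\begin{lemma}\label{le:chain}
Let $Q$, $V_r,\ldots,V_e$, and $O_r,\ldots,O_e$ be random variables on finite sets, with $O_{p-1}$ a function of $O_p$ for $r<p\le e$. Then
\[
\sum_{p=r}^eI(V_p;Q\mid O_p,V_r^{p-1})\le H(Q).
\]
\end{lemma}

\begin{IEEEproof}
The summands are among the nonnegative terms in the chain rule for $I(O_r,V_r,\ldots,O_e,V_e;Q)$.
\end{IEEEproof}

\begin{lemma}\label{le:run}
Let $\phi(\ell)=\sum_{r=1}^{\ell-1}\min\{N,r,\ell-r\}$. For every feedback-free policy and every run of consecutive requests $i,\ldots,i+\ell-1\le J$,
\begin{equation}\label{eq:run}
\sum_{j=i}^{i+\ell-1}s_j\le\sum_{j=i}^{i+\ell-1}\Big(\frac N{a_i}+\frac{t_j-t_i}L\Big)+\frac{\phi(\ell)}L .
\end{equation}
For $i=1$, we also have
\begin{equation}\label{eq:first}
\sum_{j=1}^{\ell}s_j\le\sum_{j=1}^{\ell}\frac{t_j}L+\frac{\phi(\ell)}L .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For (\ref{eq:run}), let $Z=Z_i$, $h=N$, and $\tau_p=t_{i+p}-t_i$. For (\ref{eq:first}), let $Z$ be the initial empty buffer, $h=0$, and $\tau_p=t_{1+p}$. In both cases $H(Z)\le h$. For $0\le p<\ell$, let $P_p$ consist of the $\tau_p$ packets that arrive after state $Z$ and before request $i+p$. Put $O_p=(Z,P_p)$, $a=a_i\ge\ell$, and $S=\sum_{p<\ell}s_{i+p}$.

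List all the items cyclically as $V_q=W_{\pi_{i+q}}$ for $0\le q<L$, with indices modulo $L$. The first $a$ of them are pending. Define
\begin{align*}
G_p(q)&=\E_\pi I(V_q;O_p\mid V_0^{q-1}),&&0\le q<a,\\
D_p(q)&=\E_\pi I(V_q;P_p\mid V_0^{q-1}),&&0\le q<L.
\end{align*}
Since there is no feedback, $P_p$ does not depend on $\pi$, and $O_p$ does not depend on the order of the pending items. Hence $G_p(q)$ is unchanged if the positions $0,\ldots,q$ are replaced by any $q+1$ distinct positions below $a$. The same holds for $D_p(q)$ and positions below $L$. By independence, $G_p(q)=1-\E_\pi H(V_q\mid O_p,V_0^{q-1})$, and likewise for $D_p$. As conditioning reduces entropy, $G_p(q)$ and $D_p(q)$ are nondecreasing in $q$. This is the monotonicity that underlies Han's inequality \cite{Han}. We also have
\begin{gather}
\sum_{q<L}D_p(q)\le H(P_p)\le\tau_p,\label{eq:area}\\
G_p(q)-D_p(q)=\E_\pi I(V_q;Z\mid P_p,V_0^{q-1}).\label{eq:diff}
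\end{gather}

\emph{Step 1: one cut.} We claim that, for $0\le r<\ell$,
\begin{equation}\label{eq:cut}
S\le\sum_{p<r}G_p(p)+\sum_{p=r}^{\ell-1}G_p(p-r)+\min\{N,r,\ell-r\}.
\end{equation}
Let $e\le\ell$ and $Q=(U_i,\ldots,U_{i+e-1})$. For $p<e$, the item $V_p$ is a function of $(O_p,Q)$. Lemma~\ref{le:chain} thus gives $\sum_{p<e}H(V_p\mid O_p,V_0^{p-1})\le H(Q)$, and averaging over $\pi$ yields
\begin{equation}\label{eq:prefix}
\sum_{p<e}s_{i+p}\le\sum_{p<e}G_p(p).
\end{equation}
We now verify (\ref{eq:cut}) with each of the three terms in place of the minimum.

For the term $\ell-r$, use (\ref{eq:prefix}) with $e=r$, and $s_j\le1$ for the remaining requests.

For the term $N$, take $Q=(Z_{i+r},U_{i+r},\ldots,U_{i+\ell-1})$. For $r\le p<\ell$, the item $V_p$ is a function of $(O_p,Q)$. Lemma~\ref{le:chain} gives $\sum_{p\ge r}s_{i+p}\le N+\sum_{p\ge r}G_p(p-r)$. Add (\ref{eq:prefix}) with $e=r$.

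For the term $r$, use (\ref{eq:prefix}) with $e=\ell$. For $p\ge r$,
\[
G_p(p)-G_p(p-r)=\E_\pi I(V_p;V_0^{r-1}\mid O_p,V_r^{p-1}),
\]
and these differences sum to at most $r$ by Lemma~\ref{le:chain}.

\emph{Step 2: averaging the cuts.} Give (\ref{eq:cut}) weight $1/L$ for each $r=1,\ldots,\ell-1$, and the remaining weight for $r=0$. For a given $p$, the cuts $r=1,\ldots,p$ contribute $G_p(p-1),\ldots,G_p(0)$, and all other cuts contribute $G_p(p)$. Therefore
\begin{equation}\label{eq:avg}
S\le\sum_{p<\ell}\Gamma_p+\frac{\phi(\ell)}L,
\end{equation}
where
\begin{align*}
\Gamma_p&=\frac1L\sum_{q<p}G_p(q)+\Big(1-\frac pL\Big)G_p(p)\\
&\le\frac1L\sum_{q<a}G_p(q)+\Big(1-\frac aL\Big)G_p(p)
\end{align*}
by the monotonicity of $G_p$. From (\ref{eq:diff}), (\ref{eq:area}), and the monotonicity of $D_p$,
\begin{align*}
\sum_{q<a}G_p(q)&\le h+\sum_{q<a}D_p(q)\\
&\le h+\tau_p-(L-a)D_p(a-1).
\end{align*}
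With $\epsilon_p=G_p(p)-D_p(a-1)$, it follows that
\begin{equation}\label{eq:Gamma}
\Gamma_p\le\frac{h+\tau_p}L+\Big(1-\frac aL\Big)\epsilon_p.
\end{equation}

\emph{Step 3: the initial buffer.} Fix $p<\ell$. Apply Lemma~\ref{le:chain} to $Q=Z$, the items $V_0,\ldots,V_{a-1}$, and the nested variables $P_{q\wedge p}$. By (\ref{eq:diff}),
\[
\sum_{q<p}\big[G_q(q)-D_q(q)\big]+\sum_{q=p}^{a-1}\big[G_p(q)-D_p(q)\big]\le h.
\]
By monotonicity, the $q$th term of the first sum is at least $\epsilon_q$, and every term of the second is at least $\epsilon_p$. The partial sums $\sigma_p=\sum_{q<p}\epsilon_q$ thus satisfy
\[
\sigma_{p+1}\le\sigma_p+\frac{h-\sigma_p}{a-p},\qquad\sigma_0=0.
\]
The right side is nondecreasing in $\sigma_p$ and equals $(p+1)h/a$ at $\sigma_p=ph/a$. By induction, $\sigma_\ell\le\ell h/a$. Summing (\ref{eq:Gamma}) over $p$ now gives
\[
\sum_{p<\ell}\Gamma_p\le\frac{\ell h}a+\sum_{p<\ell}\frac{\tau_p}L .
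\]
Together with (\ref{eq:avg}), this proves both claims.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Call request $j$ \emph{saturated} if $x_j=b_j$. Divide $1,\ldots,J$ into runs, starting a run at $1$ and at every saturated request. There are three kinds of runs.
\begin{itemize}
\item If the run starts at an unsaturated request $1$, then $x_j=t_j/L$ throughout the run, and (\ref{eq:first}) applies.
\item If it starts at a saturated $i$ with $b_i<1$, then $x_j=N/a_i+(t_j-t_i)/L$ throughout the run, and (\ref{eq:run}) applies.
\item If it starts at a saturated $i$ with $b_i=1$, then all later requests are saturated. The run has length one, and $s_i\le1=x_i$.
\end{itemize}
Thus $\sum(s_j-x_j)\le\phi(\ell)/L$ on every run of length $\ell$. For the run starting at $i$, the $r$th term of $\phi(\ell)$ is at most the $(i-1+r)$th term of $\phi(L)$, and different runs use different terms. Hence $\sum_{j\le J}(s_j-x_j)\le\phi(L)/L$. Finally, for $1\le k\le n$, exactly $L-2k+1$ terms of $\phi(L)$ are at least $k$, and no term exceeds $n$. So $\phi(L)=n(L-n)=L\Delta$. Taking expectations proves (\ref{eq:main}).
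\end{IEEEproof}

Exchangeability cannot be replaced by independence, even for $N=1$. Divide the items into groups of five. In group $g\ge1$, one item is requested at time $(2g-1)T$. Each of the other four is independently requested at time $2gT$ with probability $1/4$, and otherwise at time $(2g-\frac12)T$. An uncoded feedback-free policy saves at most $1+\frac14$ per group: $1$ from the buffer at time $(2g-1)T$, and $\frac14$ from the next packet. A coded policy pushes the first item and then the XOR of the other four, while the receiver accumulates the XOR of those among the four that it reads. It decodes whenever exactly one remains, and so saves $1+\frac{27}{64}$ per group. The coding gain is then linear in $L$.

\section{The Value of Feedback for Uniform Delays}

We now turn to the distribution for which \cite{CP16} gives closed forms. For $\nu\in(0,1]$ and $\kappa>0$, define
\begin{align*}
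F_0&=\frac12\ln\frac\kappa\nu+\frac32-\frac12\Big[\Big(2-\frac1{\sqrt{\nu\kappa}}\Big)^+\Big]^2&&\text{if }\nu\kappa<1,\\
F_1&=\ln\frac\kappa\nu+2-e^{1-1/\kappa}&&\text{if }\kappa<1.
\end{align*}
Outside its stated range, each is defined to be $1+\ln\frac1\nu$.

\begin{theorem}\label{th:uniform}
Let the delays be i.i.d.\ and uniform on $[0,KT)$, and let $L\to\infty$ with $N/L\to\nu\in(0,1]$ and $K/L\to\kappa\in(0,\infty)$. Then $r_{\rm car}=\lim\Rcar/N$ and $r_{\rm fb}=\lim\Rfb/N$ exist, and $r_{\rm fb}\le2r_{\rm car}$. If $\kappa\ge4\nu$, then also
\begin{gather}
F_0-\frac{2\nu}\kappa\le r_{\rm car}\le\limsup\frac{\Rnf}N\le F_0+\sqrt{\frac\nu\kappa},\label{eq:F0}\\
F_1-\frac{2\nu}\kappa\le r_{\rm fb}\le F_1.\label{eq:F1}
\end{gather}
\end{theorem}

\begin{IEEEproof}
\emph{Limits.} With $b_0=0$, Eqs.~(\ref{eq:x}) and (\ref{eq:y}) unroll to
\[
x_j=\min_{0\le i\le j}\Big(b_i+\frac{t_j-t_i}L\Big),\quad
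y_j=\min_{0\le i\le j}\Big(b_i+\!\sum_{k=i+1}^j\frac{c_k}{a_k}\Big).
\]
By the Glivenko--Cantelli theorem, $\max_j|t_j-\kappa j|/L\to0$ in probability. Write $u=a_j/L$ and $v=a_i/L$. Summation by parts shows that the last sum approaches $\kappa\ln(v/u)$, uniformly for $u$ bounded away from zero. In the same sense, $x_j$ and $y_j$ approach
\begin{align*}
x(u)&=1\wedge\kappa(1-u)\wedge\min_{u\le v\le1}\Big[\frac\nu v+\kappa(v-u)\Big],\\
y(u)&=1\wedge\kappa\ln\frac1u\wedge\min_{u\le v\le1}\Big[\frac\nu v+\kappa\ln\frac vu\Big].
\end{align*}
For $0<z<1$, let $\xi(z)$ and $\eta(z)$ be the measures of the subsets of $(0,1)$ on which $x(u)>z$ and $y(u)>z$, respectively. By bounded convergence, $\nu r_{\rm car}=\int_0^1\xi$ and $\nu r_{\rm fb}=\int_0^1\eta$.

\emph{Evaluation.} Let $\kappa\ge4\nu$, $u_0=\sqrt{\nu/\kappa}$, and $z_0=\sqrt{\nu\kappa}$, so that $2\nu\le z_0\le\kappa/2$. The two inner minima are attained at $v=\max\{u,u_0\}$ and $v=\max\{u,\nu/\kappa\}$. Hence $\xi=\bar\xi\wedge(1-z/\kappa)^+$ and $\eta=\bar\eta\wedge e^{-z/\kappa}$, where
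\begin{align*}
\bar\xi(z)&=\begin{cases}1\wedge(\nu/z),&z\le z_0,\\(2z_0-z)^+/\kappa,&z\ge z_0,\end{cases}\\
\bar\eta(z)&=\begin{cases}1\wedge(\nu/z),&z\le\kappa,\\(\nu/\kappa)e^{1-z/\kappa},&z\ge\kappa.\end{cases}
\end{align*}
Integration gives $\int_0^1\bar\xi=\nu F_0$ and $\int_0^1\bar\eta=\nu F_1$.

For $z\ge2\nu$ we have $\xi=\bar\xi$, because $\bar\xi\le\frac12\le1-z/\kappa$ on $[2\nu,z_0]$ and $2z_0\le\kappa$. We also have $\eta=\bar\eta$ there, because $\bar\eta(z)e^{z/\kappa}$ is nonincreasing and starts from at most $\sqrt e/2<1$. For $z<2\nu$, both $\bar\xi-\xi$ and $\bar\eta-\eta$ lie in $[0,z/\kappa]$, so each integrates to at most $2\nu^2/\kappa$. This proves (\ref{eq:F1}) and the lower bound in (\ref{eq:F0}).

\emph{Coded policies.} If $z_0\ge1$, the upper bound in (\ref{eq:F0}) follows from $s_j\le b_j$. Otherwise, apply (\ref{eq:run}) to the run of requests with $(2z_0-1)^+/\kappa\le a_j/L\le u_0$. Its summands approach $2z_0-\kappa u$. Use $s_j\le b_j$ before this run and $s_j\le1$ after it. Divided by $L$, these terms sum in the limit to $\int_0^1\bar\xi=\nu F_0$. The remaining term satisfies $\phi(\ell)/L\le N\ell/L\le N(u_0+o(1))$, as required.

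\emph{The factor two.} If $\kappa\le4\nu$, then $\kappa v(1-v)\le\nu$ for all $v$, so $x(u)=1\wedge\kappa(1-u)$. Thus $2\int_0^1\xi\ge1\wedge\kappa$, whereas $\eta\le e^{-z/\kappa}$ gives $\int_0^1\eta\le1\wedge\kappa$.

Now let $\kappa>4\nu$, and note that $\eta\le1\wedge(\nu/z)$. For $z\le z_0$, we have $\xi\ge\frac12\wedge(\nu/z)\ge\eta/2$. For $z=\theta z_0$ with $1\le\theta\le\frac32$, we have $2\xi=2u_0(2-\theta)\ge u_0/\theta\ge\eta$. This settles the case $\frac32z_0\ge1$. In the remaining case, use $\xi\ge1-z/(4\nu)$ on $(0,2\nu]$ and integrate up to $\frac32z_0$ to get
\[
r_{\rm car}\ge\frac32+\ln\frac{z_0}{2\nu}+\frac38\ge1+\frac12\ln\frac\kappa\nu\ge\frac{F_1}2\ge\frac{r_{\rm fb}}2 .
\]
\end{IEEEproof}

Taking $\kappa=1$ and $\nu\to0$ shows that the factor two is tight, even against coded policies. By Proposition~\ref{pr:whole} with $\delta=N^{-1/3}$, whole items suffice to achieve $r_{\rm car}$. Note also that $F_1$ reaches its ceiling $1+\ln\frac1\nu$ at $K/N=L/N$, while $F_0$ reaches it at $K/N=(L/N)^2$. In this sense, doing without feedback squares the link capacity needed per unit of buffer.

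\section{Numerical Results}

Table~\ref{tab} evaluates the limiting bounds of Theorem~\ref{th:uniform} for $L/N=100$, rounded outward. The statistical policy of \cite{CP16} has $R/N\le1$ in every column. At $K/N=100$, adaptation at the receiver raises this to at least $3.78$. Coding then adds less than $4\%$, while feedback adds more than $40\%$.

\begin{table}[h]
\centering
\caption{Limiting bounds on $R/N$ for uniform delays and $L/N=100$}
\label{tab}
\begin{tabular}{l|cccc}
\hline
$K/N$&$10$&$10^2$&$10^3$&$10^4$\\
\hline
Carousel, at least&2.45&3.78&4.95&5.60\\
Any feedback-free code, at most&2.97&3.91&4.99&5.62\\
Feedback, at least&4.10&5.58&5.60&5.60\\
Feedback, at most&4.31&5.61&5.61&5.61\\
\hline
\end{tabular}
\end{table}

The effect is already visible at $L=10$, $K=200$, and $N=1$, a setting simulated in \cite{CP16}. Consider the whole-item policy that led to (\ref{eq:ceiling}). When $a$ items are pending, the number $d$ of packets up to the first pending one has mean $(L+1)/(a+1)$ and is independent of the sorted delays. The next request comes within time $dT$ with probability at most $Ld/K$, and otherwise it is a hit with probability $1/a$. Summing over $a$ gives
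\[
R\ge\sum_{a=1}^L\frac1a-\frac{L^2}K>2.42.
\]
For comparison, the statistical policy achieves at most $1$, and by (\ref{eq:single}) no policy with feedback exceeds $2.93$.

\section{Conclusion}

We have studied JPC with a fixed pushed stream and an adaptive receiver. For exchangeable delays and splittable items, a carousel is the best uncoded policy, and the largest gain that coding can add is exactly $n(1-n/L)$, where $n=N\wedge\lfloor L/2\rfloor$. For i.i.d.\ uniform delays in the proportional limit, feedback is worth at most a factor of two. We have not determined $\Rnf$ exactly for each distribution. For independent but nonidentical delays, the coding gain can be linear in $L$, and its largest value remains open.

\end{document}
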